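# A SHORT PROOF OF THE MATHEMATICAL PROGRAMMING FORMULATIONS FOR MONOTONIC LOCATION PROBLEMS ON TREES

Claude

*Autonomous unpublished manuscript*

Erkut, Francis, Lowe and Tamir showed that locating new facilities anywhere on a finite tree, with objective and constraint functions nondecreasing in the distances between facilities, is equivalent to a mathematical program in which polynomially many linear inequalities replace the tree. We give a short, self-contained proof. We treat each distance bound as an elastic string and minimize the total energy. A string that remains stretched lies on a chain of stretched strings running straight from one existing facility to another. This argument replaces both of the earlier theorems on which the original proof depends. We then reduce the path inequalities to a system of polynomial size by always deleting the new facility of largest index from a path.

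*Subject classifications:* Facilities/equipment planning: location on trees. Programming, linear: compact formulations.

---

In a multifacility location problem, cost depends on how far the new facilities are from the existing ones and from one another. It is tempting to take these distances as the decision variables. To do so, one must know which lists of distance bounds can be met by actual locations.

Let $T$ be a finite tree with positive arc lengths and distance function $d$. Existing facilities occupy its vertices $v_1,\dots,v_m$. The new facility locations $X=(x_1,\dots,x_n)$ may be any points of $T$, including interior points of arcs. The vector $D(X)$ lists $q$ specified distances of the forms $d(v_h,x_j)$ and $d(x_j,x_k)$. Let $f_0,\dots,f_p$ be real functions on the nonnegative orthant that are *isotone*, that is, nondecreasing in each argument.

**Problem PM**

$$\text{Minimize } f_0(D(X))\quad\text{subject to}\quad f_k(D(X))\le b_k,\quad k=1,\dots,p.$$

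Erkut, Francis, Lowe and Tamir (1989), abbreviated EFLT, proved that $D(X)$ can be replaced by a vector $Z$ of real variables subject to polynomially many linear inequalities. Their proof has three stages. First, by a theorem of Francis, Lowe and Ratliff (1978), the system $D(X)\le Z$ is solvable exactly when the paths of an auxiliary network satisfy certain "separation conditions." That theorem rests on the analysis of a sequential location algorithm. Second, by a theorem of Tansel, Francis and Lowe (1980), only "direct" paths need be considered. Third, the theorem in Section 1 of EFLT exchanges the direct path conditions for a system of polynomial size.

The shortest substitutes we know for the first stage come from metric geometry. They use the fact that nonexpansive maps into a complete tree extend to any larger metric space. One proof of this fact adds a point at a time, following Aronszajn and Panitchpakdi (1956), and needs the Helly property of balls in a tree (see Azzam and Schul 2012, Section 2.2.2). Another (Lang 2013, Proposition 2.1) roots the tree, extends the depth function by a supremum formula, lifts the depths back to the tree, and verifies the result by cases on a tripod. To apply the extension theorem here, one also builds a metric space from $Z$ by shortest paths and checks that the map placing the existing facilities is nonexpansive.

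Our argument works with $Z$ as given. It has no auxiliary metric, Helly theorem, root or order of placement. It consists of one minimization, a small move of one facility, and the observation that a route in a tree which never turns back is a shortest path. The path it produces is already direct, so the second stage disappears. In the third stage, a single deletion rule replaces the two-phase reduction and case distinction of EFLT. The results are those of the authors cited, and our contribution is the proof. It concerns finite trees and finitely many facilities, as EFLT do, and it does not replace their algorithms.

Several of the ideas have precedents. Francis, Lowe and Ratliff use string models to explain the separation conditions, and our stretched chains resemble the tight paths of Tansel, Francis and Lowe. Minimizing a measure of violation is a classical way to prove Kirszbraun's theorem (Schoenberg 1953). That minimal feasible distance vectors obey triangle inequalities is familiar from injective hulls (Isbell 1964, Dress 1984). Eliminating nodes in decreasing order is also used for directional path consistency (Dechter, Meiri and Pearl 1991).

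Section 1 proves that the separation conditions characterize solvability. Section 2 proves the theorem of EFLT and the equivalence of the formulations. Section 3 treats the linear case, and Section 4 gives an example. None of the results cited above is used in the proofs.

## 1. The Separation Conditions

For $Z\ge0$, the undirected network $N(Z)$ has nodes $E_1,\dots,E_m$ and $N_1,\dots,N_n$. Each entry of $D(X)$ gives an arc $ab$ between the two facilities concerned. Its length $z_{ab}=z_{ba}$ is the matching entry of $Z$. No arc joins two $E$ nodes. A *direct path* is a simple path between two distinct $E$ nodes whose interior nodes are all $N$ nodes. The *separation conditions* state that

$$\sum_{ab\in P}z_{ab}\ \ge\ d(v_h,v_i)\quad\text{for every direct path $P$ from $E_h$ to $E_i$, } h<i. \tag{1}$$

Given $X$, we write $y_a$ for the location of node $a$. Thus $y_a=v_h$ if $a=E_h$, and $y_a=x_j$ if $a=N_j$.

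The *branches* at a point $u$ of $T$ are the components of $T\setminus\{u\}$. Suppose that consecutive points of a sequence $u_0,\dots,u_r$ are distinct, and that $u_{t-1}$ and $u_{t+1}$ lie in different branches at $u_t$ for $0<t<r$. The route through these points never turns back. Since $T$ has no cycle, it is a simple path. Hence

$$u_0,\dots,u_r\text{ are distinct}\quad\text{and}\quad d(u_0,u_r)=\sum_{t=1}^r d(u_{t-1},u_t). \tag{2}$$

**Theorem 1.** *Let $Z\ge0$. There is an $X\in T^n$ with $D(X)\le Z$ if and only if $Z$ satisfies* (1).

**Proof.** ($\Rightarrow$) Apply the triangle inequality for $d$ along each direct path.

($\Leftarrow$) Since $T^n$ is compact, we can choose $X$ to minimize the continuous function

$$\Phi(X)=\sum_{ab}e_{ab}^2,\qquad e_{ab}=\max\{0,\ d(y_a,y_b)-z_{ab}\},$$

where the sum is over the $q$ arcs of $N(Z)$. Call $ab$ *stretched* if $e_{ab}>0$; in that case $y_a\ne y_b$. We must show that no arc is stretched.

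*If $ac$ is stretched and $c$ is an $N$ node, then there is a stretched arc $cb$ with $y_a$ and $y_b$ in different branches at $y_c$.* Otherwise all stretched arcs at $c$ lead into one branch. Move $y_c$ a small distance $\varepsilon$ into that branch. The value of $e$ falls by $\varepsilon$ on each stretched arc at $c$, and becomes at most $\varepsilon$ on each other arc at $c$. So the change in $\Phi$ is at most $-2e_{ac}\varepsilon+q\varepsilon^2$. This is negative for small $\varepsilon$, contrary to the choice of $X$.

Now suppose some arc is stretched. Starting from it, use the italicized statement to prolong a chain of stretched arcs at either end for as long as that end is an $N$ node. By (2) no node repeats, so the process stops with a direct path $P$, say from $E_h$ to $E_i$. By (2) again,

$$\sum_{ab\in P}z_{ab}\ <\ \sum_{ab\in P}d(y_a,y_b)\ =\ d(v_h,v_i),$$

which contradicts (1). ∎

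## 2. A Formulation of Polynomial Size

Call $N(Z)$ *full* if it contains every arc $E_hN_j$ and every arc $N_jN_k$. As EFLT do, we use a full network for the polynomial formulation. This loses no generality: append the missing distances to $D(X)$ and let each $f_k$ ignore them.

The system of EFLT has two parts. The first consists of the conditions (1) for paths with a single $N$ node:

$$z_{E_hN_j}+z_{N_jE_i}\ge d(v_h,v_i),\qquad h<i,\quad 1\le j\le n. \tag{3}$$

The second consists of the triangle inequalities

$$z_{ab}\le z_{ac}+z_{cb} \tag{4}$$

for the following triples:

- *Type EN:* $(a,b,c)=(E_h,N_j,N_k)$ with $j<k$.
- *Type NN:* $(a,b,c)=(N_j,N_k,N_l)$ with $j<k$ and $l\ne j,k$.

Together these are $n\binom m2+m\binom n2+3\binom n3$ inequalities. Notice that a type EN inequality allows us to bypass only the $N$ node with the larger index. This suggests the proof of the next theorem, which is the theorem of EFLT.

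**Theorem 2.** *Let $Z\ge0$ and let $N(Z)$ be full. Then $Z$ satisfies* (1) *if and only if some $Z^*$ with $0\le Z^*\le Z$ satisfies* (3) *and* (4).

**Proof.** ($\Leftarrow$) In a direct path with at least two $N$ nodes, delete the $N$ node of largest index and join its two neighbors. By (4), the $Z^*$-length does not increase. Repeat until one $N$ node remains, and apply (3). Thus $Z^*$ satisfies (1), and so does $Z\ge Z^*$.

($\Rightarrow$) The vectors between $0$ and $Z$ that satisfy (1) form a nonempty compact set. Let $Z^*$ be one with least sum of entries. It satisfies (3), which is part of (1). If (4) fails, lower $z^*_{ab}$ to $z^*_{ac}+z^*_{cb}$. The new length of a direct path through $ab$ equals the old length of the walk that detours through the $N$ node $c$, and this walk contains a direct path with the same ends. Hence (1) still holds, contrary to minimality. ∎

This proof is independent of Theorem 1 and uses no property of the numbers $d(v_h,v_i)$. For tree distances its second paragraph can be dropped altogether: take $X$ from Theorem 1 and put $Z^*=D(X)$. Also, the deletion rule uses a type NN inequality only when $l>k$, so the other two thirds of those inequalities may be omitted.

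We can now state the two formulations of EFLT. The second is posed on the full network.

**Problem PMP1.** Minimize $f_0(Z)$ subject to $f_k(Z)\le b_k$ for $k=1,\dots,p$, to $Z\ge0$, and to (1).

**Problem PMP2.** Minimize $f_0(Z)$ subject to $f_k(Z)\le b_k$ for $k=1,\dots,p$, to $Z\ge0$, and to (3) and (4).

**Corollary 1.** *If $f_0,\dots,f_p$ are isotone, then* **PM**, **PMP1** *and* **PMP2** *are either all infeasible or all feasible with the same infimum. If $X$ is optimal for* **PM**, *then $D(X)$ is optimal for each program. If $Z$ is optimal for either program, then there is an $X$ with $D(X)\le Z$, and every such $X$ is optimal for* **PM**.

**Proof.** If $X$ is feasible for **PM**, the triangle inequality for $d$ shows that $D(X)$ is feasible for each program, with the same objective value. Conversely, let $Z$ be feasible for either program. Then $Z$ satisfies (1); for **PMP2**, use Theorem 2 with $Z^*=Z$. Theorem 1 gives an $X$ with $D(X)\le Z$. For any such $X$, isotonicity gives $f_k(D(X))\le f_k(Z)$ for $k=0,\dots,p$. So $X$ is feasible and its objective value is no larger. All the assertions follow from these two comparisons. ∎

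The whole equivalence thus needs only Theorem 1 and the deletion rule. The functions $f_k$ need not be continuous or convex.

## 3. The Linear Case

For completeness we include the passage to linear programming, by the standard device that EFLT also use. An *isotone polyhedral convex* function is given as a composition $f=g_s\circ\cdots\circ g_0$. Each $g_t$ is isotone on a nonnegative orthant, and each of its components is a maximum of finitely many affine functions. For $t<s$, the values of $g_t$ lie in the domain of $g_{t+1}$. The class includes every function formed from the distances by sums and maxima with nonnegative weights.

**Corollary 2.** *If every $f_k$ is given in this form, then* **PM** *is equivalent to a linear program whose numbers of variables and constraints are polynomial in $m$, $n$ and the total number of affine functions in the descriptions.*

**Proof.** In **PMP2**, minimize a new variable $b_0$ subject to the added constraint $f_0(Z)\le b_0$. A constraint $f(Z)\le b$ holds exactly when there are vectors $R_1,\dots,R_s\ge0$ such that, with $R_0=Z$,

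$$g_t(R_t)\le R_{t+1}\quad(0\le t<s),\qquad g_s(R_s)\le b.$$

For necessity take $R_{t+1}=g_t(R_t)$, and for sufficiency use isotonicity. An upper bound on a maximum of affine functions amounts to one linear inequality for each of them. Corollary 1 and the count following (4) finish the proof. ∎

The same substitution in **PMP1** gives a linear program with the path constraints (1), whose number need not be polynomial.

## 4. An Example

We illustrate Theorem 1 on the tree used by EFLT, a star with center $v_4$ and unit arcs to $v_1,v_2,v_3$. Take $n=3$. Let $z_{N_jN_k}=1$ for $j<k$, let $z_{E_jN_j}=0$ for $j=1,2,3$, and let all other entries of $Z$ be $2$.

Place $x_j$ on $[v_j,v_4]$ at distance $2/5$ from $v_j$. Then $e=2/5$ on each arc $E_jN_j$, $e=1/5$ on each arc $N_jN_k$, and $\Phi=3/5$. This is the minimum. Indeed, for any $X$ the values of $e$ along each of the three paths $E_j,N_j,N_k,E_k$ sum to at least $1$. Adding these inequalities and applying the Cauchy–Schwarz inequality gives $15\,\Phi\ge9$.

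Start from the stretched arc $N_1N_2$. It pulls both $x_1$ and $x_2$ toward the center, and the stretched arcs that oppose it are $E_1N_1$ and $N_2E_2$. The proof therefore produces the direct path $E_1,N_1,N_2,E_2$. Its length is $1$, whereas $d(v_1,v_2)=2$, so the bounds cannot be met.

If the three zero bounds are raised to $1/2$, the midpoints of the three arcs of $T$ give $\Phi=0$ and meet every bound.
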